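\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{step}{Step}
\newtheorem{alg}{Algorithm}
\newcommand{\bpara}[1]{\medskip\noindent{\bf #1}}
\newcommand{\MO}{\mathscr{M}_\lambda}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mv}{\mathbf{v}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Skipping the Folds: Unlimited Sampling and\\ Sparse Super-Resolution via Rolle's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhandari's US-SR theorem concerns the recovery of $K$ spikes from $N$ low-pass filtered modulo samples with at most $M$ folds. Its proof isolates the folds in the Fourier domain and reconstructs them by Prony's method. We give a proof in which the folds are never located. If two filtered signals explain the same data, Rolle's theorem gives their difference too many critical points, so that difference is constant. For a kernel of degree $P\geq K$ this needs $N\geq 2(P+M+1)$ samples, the count in the original derivation. Two examples show that the theorem is false as printed: $P$ cannot be replaced by $K$ in the count, and some signed spike trains remain indistinguishable at every sampling rate. We show that the latter form a null set, and that there are no exceptions if one sample is known to be unfolded, if $P\geq 2K$, or if the amplitudes are nonnegative.
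\end{abstract}

\begin{IEEEkeywords}
Modulo sampling, Rolle's theorem, sparse recovery, super-resolution, trigonometric polynomials.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{U}{nlimited} sampling \cite{BKR17} protects an analog-to-digital converter from saturation by wrapping its input into a fixed range. It has two parts.
\begin{itemize}
\item {\bf Encoding.} Before sampling, a real signal $g$ passes through
\[
\MO(g)=g-2\lambda\left\lfloor \frac{g}{2\lambda}+\frac12\right\rfloor\in[-\lambda,\lambda),\qquad \lambda>0.
\]
The discarded part $g-\MO(g)$ is piecewise constant. It is called the \emph{residue}, and its jumps are the \emph{folds}.
\item {\bf Decoding.} The residue is not recorded, so the input must be inferred from its structure. Here $g$ is a train of $K$ spikes filtered by a trigonometric polynomial of degree $P$.
\end{itemize}

The first guarantee for this model \cite{BKR18} uses high-order differences. The US-SR theorem of Bhandari \cite[Theorem~1]{B22} instead bounds the number of samples in terms of the number of folds, building on the Fourier--Prony method of \cite{BKP21}. Later work gives an iterative time-domain algorithm \cite{GB23} and treats spline kernels under an amplitude-dependent sampling rate \cite{GB25}. For exact folds and samples equispaced over a full period, identifiability up to a constant has been studied arithmetically, for a prime number of samples in \cite{ME24} and for any number in \cite{Z24}.

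\bpara{Motivation.} The proof in \cite{B22} differences the samples, takes a discrete Fourier transform (DFT), and separates the out-of-band bins. It then runs Prony's method on those bins, resynthesizes the residue, and deconvolves. An eigenvalue problem for the zero frequency and a second use of Prony's method follow. Most of this work goes into the folds, which are not part of the conclusion. The separation also relies on the differences spanning exactly one period, since otherwise the spectrum leaks (cf.~\cite{GB23,GB25}). We therefore look for a proof that ignores the folds.

\bpara{Contributions.}
\begin{itemize}
\item One application of Rolle's theorem replaces the DFT, the spectral partition and the reconstruction of the residue. It works for every sampling step allowed in \cite{B22} and for folds of any height. The rest of the proof is a Vandermonde argument and a rank bound.
\item We determine what is true of the printed statement. It cannot be proved verbatim, as Section~\ref{sec:examples} shows. Theorem~\ref{thm:main} makes two amendments: it restores the sample count that \cite{B22} actually derives, and it excludes an explicit null set of amplitudes. Each amendment is forced by a counterexample.
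\end{itemize}

Several ingredients have precedents. Step~\ref{st:rolle} is the minimum-distance argument for Reed--Solomon codes \cite{RS60}, applied to a derivative. The link between impulse removal and coding is due to Wolf \cite{W83} and underlies \cite{BKP21}. Discarding the samples altered by folding is used for finite-energy signals in \cite{BK19,RSh26}; we discard only the gaps in which the residue jumps. The fold-free case of Step~\ref{st:rolle}, and the use of $P\geq2K$ to make up for a missing zero frequency, appear in time encoding \cite{NME22}. Step~\ref{st:vdm} is standard \cite{VMB02}. The eigenvalue in Step~\ref{st:dc} is that of \cite[Step~5]{B22}, and its selection under positivity is Pisarenko's \cite{P73}. None of these results is assumed below.

\section{Problem Setup}

Fix a period $\tau>0$, put $\omega_0=2\pi/\tau$, and let $K\geq1$. A \emph{$K$-sparse signal} and its Fourier coefficients are
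\[
s(t)=\sum_{k=0}^{K-1}c_k\,\delta(t-t_k),\qquad
\wh s_p=\sum_{k=0}^{K-1}c_k e^{-\jmath p\omega_0t_k},
\]
with distinct $t_k\in[0,\tau)$ and real, possibly zero, amplitudes $c_k$. The known kernel is real, periodic and bandlimited:
\begin{equation}\label{eq:kernel}
\varphi(t)=\sum_{|p|\leq P}\wh\varphi_p e^{\jmath p\omega_0t},\qquad
\wh\varphi_p\neq0\ \text{ for }|p|\leq P,\qquad P\geq K.
\end{equation}
The last two conditions are those imposed in \cite[Steps~4 and~5]{B22}. We observe
\begin{equation}\label{eq:data}
y[n]=\MO\big(g(nT)\big),\quad 0\leq n\leq N-1,\qquad
g(t)=(s*\varphi)(t)=\sum_{|p|\leq P}\wh\varphi_p\wh s_p e^{\jmath p\omega_0t}.
\end{equation}

For any $K$-sparse signal $u$, define its residue relative to the data by
\[
r_u[n]=(u*\varphi)(nT)-y[n].
\]
A \emph{fold} of $u$ is an index $n\leq N-2$ with $r_u[n+1]\neq r_u[n]$. Call $u$ a \emph{candidate} if it has at most $M$ folds. Thus the hypothesis of \cite{B22} that the samples are folded at most $M$ times says that $s$ is a candidate. Our task is to single it out. The condition printed in \cite[Theorem~1]{B22} is
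\begin{equation}\label{eq:printed}
T\leq\tau/N,\qquad N\geq2(K+M+1),
\end{equation}
whereas the derivation preceding that theorem requires $N\geq2(P+M+1)$. The two agree when $P=K$.

\section{Recovery via Zero Counting}

\noindent{\bf Two Elementary Facts.}
\begin{enumerate}[(F1)]
\item A trigonometric polynomial of degree at most $P$ with $2P+1$ zeros in $[0,\tau)$ is zero. Indeed, multiplied by $z^P$ it is a polynomial of degree at most $2P$ in $z=e^{\jmath\omega_0t}$.
\item A sum of at most $J$ spikes with $J$ consecutive vanishing Fourier coefficients is zero. Indeed, a Vandermonde matrix with distinct nodes is invertible.
\end{enumerate}

\bpara{Comparing Two Candidates.} Assume $(N-1)T\leq\tau$ and $N\geq2(P+M+1)$, and let $u$ be any candidate.

\begin{step}[Skipping the Folds]\label{st:rolle}
Put $f=(s-u)*\varphi$, so that $f(nT)=r_s[n]-r_u[n]$. At least $N-1-2M\geq2P+1$ indices $n\leq N-2$ are folds of neither $s$ nor $u$. For each of them $f(nT)=f((n+1)T)$, so by Rolle's theorem $f'$ vanishes somewhere in $(nT,(n+1)T)$. These intervals are disjoint and lie in $(0,\tau)$. By (F1), $f'=0$ and $f$ is constant. In other words,
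\begin{equation}\label{eq:const}
\wh u_p=\wh s_p\quad(1\leq|p|\leq P),\qquad
r_s[n]-r_u[n]=\wh\varphi_0\,(\wh s_0-\wh u_0)\quad\text{for all }n.
\end{equation}
\end{step}

\begin{step}[Identifying the Spikes]\label{st:vdm}
The signal $s-u$ has at most $2K$ spikes. If $\wh u_0=\wh s_0$, its $2P+1>2K$ central Fourier coefficients vanish, and (F2) gives $u=s$. By \eqref{eq:const}, this happens as soon as $r_u$ and $r_s$ agree at one index. If $P\geq2K$, the coefficients $p=1,\dots,P$ already give $u=s$.
\end{step}

This completes the proof when one residue value is known or $P\geq2K$. Since both steps apply to any pair of candidates, they also show that a candidate $u$ is determined by the single number $\wh u_0$.

\begin{step}[Fixing the Zero Frequency]\label{st:dc}
Let $\mA$ be the Hermitian matrix, indexed by $0\leq p,q\leq P$, with zero diagonal and entries $\wh s_{p-q}$ elsewhere. Let $\mv(t)=(e^{-\jmath p\omega_0t})_{p=0}^P$. Writing $u=\sum_kb_k\delta(t-x_k)$, we get from \eqref{eq:const} that
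\begin{equation}\label{eq:rank}
\mA+\wh u_0\mI=\big[\wh u_{p-q}\big]_{p,q=0}^P=\sum_k b_k\,\mv(x_k)\mv(x_k)^{\mathsf H}.
\end{equation}
The right side has rank at most $K$. Hence $-\wh u_0$ is an eigenvalue of $\mA$ of multiplicity at least $P+1-K\geq1$. This has three consequences.
\begin{itemize}
\item The multiplicities sum to $P+1$, so there are at most $(P+1)/(P+1-K)$ candidates.
\item If all $b_k\geq0$, then \eqref{eq:rank} is positive semidefinite, so $-\wh u_0$ is the least eigenvalue of $\mA$. Thus at most one candidate is nonnegative.
\item Suppose $u\neq s$ has the same modulo samples as $s$. Both residues then lie in $2\lambda\mathbb Z$, so \eqref{eq:const} and Step~\ref{st:vdm} give $\wh u_0=\wh s_0-2\lambda m/\wh\varphi_0$ with $m\in\mathbb Z\setminus\{0\}$. As \eqref{eq:rank} is singular, the amplitude vector of $s$ belongs to
\begin{equation}\label{eq:null}
\mathcal Z=\bigcup_{m\neq0}\Big\{\mathbf c\in\mathbb R^K:\
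\det\Big(\sum_kc_k\mv(t_k)\mv(t_k)^{\mathsf H}-\frac{2\lambda m}{\wh\varphi_0}\,\mI\Big)=0\Big\}.
\end{equation}
Each determinant is a polynomial in $\mathbf c$ that is nonzero at $\mathbf c=\mathbf 0$. Hence $\mathcal Z$ has Lebesgue measure zero, for every choice of the $t_k$.
\end{itemize}
\end{step}

\bpara{Recovery Condition.} The sample count was used once, to leave $2P+1$ gaps free of folds. The sampling step was used only to keep these gaps within a period. We have proved the following.

\begin{theorem}\label{thm:main}
Let $\varphi$ satisfy \eqref{eq:kernel}, and let the modulo samples \eqref{eq:data} of a $K$-sparse signal $s$ have at most $M$ folds. Suppose that $0<T\leq\tau/N$, or merely $0<T\leq\tau/(N-1)$, and that
\[
N\geq2(P+M+1).
\]
Then there are at most $(P+1)/(P+1-K)$ candidates. Among them $s$ is the only one with modulo samples $y$, unless its amplitudes lie in the null set \eqref{eq:null}. Moreover, every $s$ is uniquely determined under any one of the following conditions:
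\begin{enumerate}[(a)]
\item one value $r_s[n_0]$ is known, for instance because that sample is known to be unfolded;
\item $P\geq2K$;
\item the amplitudes are known to be nonnegative.
\end{enumerate}
\end{theorem}

For $P=K$, the sampling conditions of the theorem hold whenever \eqref{eq:printed} does.

\bpara{Practical Aspects.} The following remarks are not needed for the proof above.

\medskip\noindent\emph{1) Unknown Threshold and Inexact Folds.} The bound on the number of candidates and cases (a)--(c) use neither $\lambda$ nor the fold heights. They hold for any real residue with at most $M$ jumps, which is the non-ideal model of \cite{BKP21,B22}. The almost-everywhere statement also holds for an unknown $\lambda$, provided the folds are exact and at least one occurs. Indeed, if a candidate $u$ produces $y$ with threshold $\lambda'$, then $r_u$ and $r_s$ share a nonzero jump by \eqref{eq:const}. Thus $\lambda'/\lambda$ is rational, and it suffices to let $m$ range over $\mathbb Q\setminus\{0\}$ in \eqref{eq:null}.

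\medskip\noindent\emph{2) Explicit Reconstruction.} As in \cite{B22}, the signal can be computed by linear algebra and root finding. We use the Welch--Berlekamp decoder \cite{WB86}, in the form given in \cite{GS92}, followed by the usual annihilating filter \cite{VMB02}.

\begin{alg}[Listing the Candidates]\label{alg:main}
For $0\leq n\leq N-2$, put $z_n=e^{\jmath\omega_0nT}$ and $w_n=z_n^P\,(y[n+1]-y[n])$.
\begin{enumerate}[1)]
\item Find polynomials $Q,E$, not both zero, with $\deg Q\leq2P+M$ and $\deg E\leq M$, that solve the linear equations $Q(z_n)=w_nE(z_n)$.
\item For $1\leq|p|\leq P$, obtain $\wh s_p$ by dividing the coefficient of $z^{p+P}$ in $Q/E$ by $\wh\varphi_p(e^{\jmath p\omega_0T}-1)$. Form $\mA$.
\item For each eigenvalue $-\sigma$ of $\mA$, find the common roots $e^{\jmath\omega_0x_k}$ of the polynomials $H(z)=\sum_{q=0}^Ph_qz^q$ with $\mathbf h\in\ker(\mA+\sigma\mI)$. Write the first column of $\mA+\sigma\mI$ as $\sum_kb_k\mv(x_k)$. If this is possible and $\sum_kb_k\delta(t-x_k)$ is a candidate, output it.
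\end{enumerate}
\end{alg}

To justify lines 1 and 2, let $D(z)=\sum_{|p|\leq P}\wh\varphi_p\wh s_p(e^{\jmath p\omega_0T}-1)z^{p+P}$. Then $D(z_n)=w_n$ unless $n$ is a fold of $s$. A solution therefore exists: let $E$ be the product of $z-z_n$ over the folds, and let $Q=DE$. For any solution, $Q-DE$ has degree at most $2P+M$ and at least $N-1-M>2P+M$ distinct roots. Hence $Q=DE$, and so $E\neq0$. The divisors in line 2 are nonzero because $0<|p|T<\tau$.

To justify line 3, let $u$ be a candidate, written with all $b_k\neq0$, and take $\sigma=\wh u_0$. By \eqref{eq:rank},
\[
(\mA+\sigma\mI)\mathbf h=\sum_kb_kH(e^{\jmath\omega_0x_k})\,\mv(x_k).
\]
The Vandermonde vectors $\mv(x_k)$ are independent, so the kernel consists of the $H$ that vanish at every $e^{\jmath\omega_0x_k}$. Since $K\leq P$, it contains $\prod_k(z-e^{\jmath\omega_0x_k})$, and there are no other common roots. Independence also determines the $b_k$. Thus the output is exactly the set of candidates, from which Theorem~\ref{thm:main} selects $s$.

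\section{Example Based Validation of the Hypotheses}\label{sec:examples}

Both examples use the exact modulo map, a kernel satisfying \eqref{eq:kernel}, and parameters satisfying \eqref{eq:printed}. Each therefore contradicts the literal statement of \cite[Theorem~1]{B22}.

\bpara{The Exceptional Set Is Needed.} Take $K=P=1$ and $\varphi(t)=1+\cos\omega_0t$. The signals $s=\lambda\delta(t)$ and $u=-\lambda\delta(t-\tau/2)$ give
\[
s*\varphi=\lambda\cos\omega_0t+\lambda,\qquad u*\varphi=\lambda\cos\omega_0t-\lambda.
\]
Their modulo outputs agree at every $t$, and each folds twice per period. So \eqref{eq:printed} holds with $M=2$, any $N\geq8$ and $T=\tau/N$, yet recovery is impossible. The two signals correspond to the two eigenvalues of $\mA$, between which \cite[Step~5]{B22} does not choose.

The same happens for every kernel \eqref{eq:kernel} with $K\leq P<2K$. Put $a=2\lambda/((P+1)\wh\varphi_0)$ and $x_i=i\tau/(P+1)$ for $0\leq i\leq P$. Place $s$ on the first $K$ of these points and $u$ on the last $K$; together they cover all the points. Give $(s,u)$ the amplitudes $(2a,a)$ at shared points, and $(a,0)$ or $(0,-a)$ at the others. Then $s-u=a\sum_{i=0}^P\delta(t-x_i)$, whose Fourier coefficients vanish for $1\leq|p|\leq P$. Hence $(s-u)*\varphi=2\lambda$, and the modulo outputs agree everywhere. The number of folds is bounded independently of $N$, because a nonconstant trigonometric polynomial meets the odd multiples of $\lambda$ finitely often in a period. The sampling conditions therefore hold for $T=\tau/N$ and all large $N$. In particular, the bound $2K$ in (b) is sharp.

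\bpara{The Count Must Involve $P$.} Take any $K$, any odd $N\geq2K+2$, and $T=\tau/N$. Put $L=(2K+1)N$ and $P=(L-1)/2$. The Dirichlet kernel $\varphi(t)=\sum_{|p|\leq P}e^{\jmath p\omega_0t}$ satisfies $|\varphi|\leq L$ and vanishes at $i\tau/L$ for every integer $i$ not divisible by $L$. Let $t_k=(k+1)\tau/L$, and choose any $c_k>0$ with $\sum_kc_k<\lambda/L$. Then $|g|<\lambda$, so nothing is folded and \eqref{eq:printed} holds with $M=0$. However,
\[
nT-t_k=\big((2K+1)n-(k+1)\big)\,\tau/L,
\]
and the integer in parentheses is not divisible by $2K+1$, hence not by $L$. All samples are therefore zero for an open set of amplitudes, even though (a), (b) and (c) all hold.

\section{Conclusions}

The sampling bound behind US-SR comes from counting gaps. Two candidates spoil at most $2M$ of the $N-1$ gaps between samples, and $2P+1$ unspoiled gaps force their filtered difference to be constant. No spectral estimation of the folds is needed. The remaining constant is a real obstruction, but only for signed amplitudes in a null set and only when $P<2K$. All statements here concern exact data; we have not studied the behavior of Algorithm~\ref{alg:main} under noise.

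\end{document}
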